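# A Short Convergence Proof for the Extended Multi-dimensional Adaptive Robbins-Monro Procedure

Claude

*Autonomous unpublished manuscript*

A short proof is given of the convergence theorem of Maeda and Kawamura. Under their conditions (a smooth, strongly convex objective, independent centered noise of bounded variance, and suitable coefficients), the parameter and the Hessian estimate converge with probability 1. One deterministic lemma handles both recursions, and the only probabilistic theorem used is the convergence of $L^2$-bounded martingales. The gain matrix converges to the Hessian at the optimum if that Hessian strictly exceeds, or equals, the prescribed lower bound for the gain. In the remaining boundary case admitted by the original statement, a counterexample shows that this last assertion is false.

## 1. Introduction

This paper simplifies the convergence proof for an adaptive Robbins-Monro procedure (ARM procedure). An ARM procedure accelerates the method of Robbins and Monro[1] by learning its gain from the observations. The idea is due to Venter[2] in one dimension and to Nevel'son and Khas'minskii[3] in several. Maeda and Kawamura[4] allowed general weights in the Hessian estimate $H_t$, from which the gain $K_t$ is formed. Their main theorem concerns the convergence of the parameter $x_t$, of the objective value, and of $K_t$.

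Their proof has four stages. It bounds $H_t$ by expanding its recursion, obtains the convergence of $x_t$ from a theorem of Kushner[5], derives a rate for $x_t$ from a supermartingale, and uses this rate to build a second supermartingale for $H_t$.

We know of no other published proof of this theorem, but related procedures have been studied since. Spall[6] and Prashanth et al.[7] first prove that the parameter converges, and then apply a martingale strong law to an equally weighted Hessian estimate. Leluc and Portier[8] and Boyer and Godichon-Baggioni[9] treat symmetric gains and unbiased gradients by the Robbins-Siegmund theorem[10]. The shortest route we can assemble from such tools still has two separate parts: the Robbins-Siegmund theorem for $x_t$, and martingale convergence followed by a Kronecker-type lemma, such as Lemma 10 of Karandikar, Rao and Vidyasagar[11], for $H_t$.

Our observation is that one argument is enough, because both recursions are perturbed gradient descents. A single deterministic lemma says that a bounded bias gives bounded iterates and that a vanishing bias gives convergence. It yields in turn

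$$
H_t \text{ is bounded}\quad\Longrightarrow\quad x_t\to x_*\quad\Longrightarrow\quad H_t\to H(x_*).
$$

No rate is estimated, no supermartingale is constructed, and no theorem of stochastic approximation is quoted.

The ingredients of the lemma are classical. Treating the noise first and then arguing on a fixed sample path goes back to Ljung[12] and Kushner and Clark[13]. Absorbing the tail of a convergent series into the iterate is a standard device of this approach. Reference 11) is a recent pathwise treatment with scalar gains, and its Lemma 10 is essentially the convergence part of our lemma for a quadratic function and the identity gain. The descent estimate follows Polyak[14], and conclusions of this type are known as input-to-state stability of gradient methods[15,16]. Our contribution is the reduction of the whole theorem to this one estimate, together with the correction of a boundary case.

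## 2. Extended Multi-dimensional ARM Procedure

We recall the procedure of Reference 4). Let $J$ be a function on $\mathbb R^n$ with gradient $f$, Hessian $H(\cdot)$, minimizer $x_*$ and minimum $J_{\min}$. Write $H_*=H(x_*)$, and let $e^1,\dots,e^n$ be the standard basis. The data at step $t$ are

$$
z_t^{\pm i}=f(x_t\pm c_te^i)+\psi_t^{\pm i}\quad(i=1,\dots,n),\qquad Z_t^\pm=(z_t^{\pm1},\dots,z_t^{\pm n}),\tag{1}
$$

where the $\psi_t^{\pm i}$ are noise vectors. Starting from given $x_1$ and $H_1$, the procedure is

$$
x_{t+1}=x_t-\alpha_tK_t^{-1}\,\frac1{2n}\sum_{i=1}^n\left(z_t^{+i}+z_t^{-i}\right),\tag{2}
$$

$$
H_{t+1}=b_tH_t+a_t\frac{Z_t^+-Z_t^-}{2c_t},\qquad
K_t=\begin{cases}H_t&\text{if }H_t>K_{\min},\\ K_{\min}&\text{otherwise.}\end{cases}\tag{3}
$$

Since $H_t$ need not be symmetric, matrix inequalities refer to quadratic forms: $A>B$ means that $v^T(A-B)v>0$ for all $v\ne0$, and $A\ge B$ is defined likewise. Norms of vectors and matrices are Euclidean. The matrix $K_{\min}>0$ is fixed, and $k_{\min}>0$ is the largest number with $K_{\min}\ge k_{\min}I$.

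By construction, $k_{\min}\|v\|^2\le v^TK_tv\le\|v\|\,\|K_tv\|$ for every $v$. Thus $K_t$ is invertible, and

$$
K_t\ge k_{\min}I,\qquad \|K_t^{-1}v\|\le\|v\|/k_{\min}.\tag{4}
$$

## 3. The Convergence Theorem

We keep the conditions of Reference 4) and their labels, although not all of them will be needed.

**Condition**

(A1) $J$ is of class $C^2$ and has a lower bound.

(A2) $f$ has exactly one zero.

(A3) $h_{\min}I\le H(x)\le h_{\max}I$ for all $x$, with positive constants $h_{\min},h_{\max}$, and $H(\cdot)$ is Lipschitz continuous.

(A4) $J(x)\to\infty$ as $\|x\|\to\infty$.

(A5) $H_*\ge K_{\min}$.

(B1) The $\psi_t^{\pm i}$ are independent and centered, and their covariance matrices are at most a fixed matrix $S$.

(C1) $\alpha_t=1/t$.

(C2) $\sum\alpha_tc_t<\infty$.

(C3) $a_t>0$, $c_t>0$ and $0<b_t\le1$.

(C4) $\sum(1-b_t)^2<\infty$.

(C5) $\sum(a_t/c_t)^2<\infty$.

(C6) $\sum|a_t+b_t-1|<\infty$.

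(C7) $\sum a_t=\infty$.

(C8) $a_t\le C_1t^{-\lambda}$ and $c_t\le C_2t^{-\varepsilon}$, where $\gamma/2+\lambda>1$ and $\gamma<\min(2\varepsilon,\,2k_{\min}/k_{\max},\,1)$, for some positive constants $C_1,C_2,\lambda,\varepsilon,\gamma,k_{\max}$.

We begin with the deterministic lemma.

**Lemma 1**

Let $0<m\le M$. Let $V$ be a $C^2$ function on a Euclidean space with $mI\le\nabla^2V\le MI$ and minimum $V(y_*)=0$. Suppose that

$$
y_{t+1}=y_t-p_tG_t^{-1}\{\nabla V(y_t)+\theta_t\}+w_t,\tag{5}
$$

where

- $G_t\ge mI$ and $\|G_t\|\le M$;
- $p_t\ge0$, $p_t\to0$ and $\sum p_t=\infty$;
- the series $\sum w_t$ converges.

If $\theta_t$ is bounded, then $y_t$ is bounded. If $\theta_t\to0$, then $y_t\to y_*$.

**Proof**

Taylor's formula gives

$$
\frac m2\|v\|^2\le V(u+v)-V(u)-v^T\nabla V(u)\le\frac M2\|v\|^2.\tag{6}
$$

The left inequality, first taken at $y_*$ and then minimized over $v$, gives the familiar bounds

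$$
m^2\|u-y_*\|^2\le2mV(u)\le\|\nabla V(u)\|^2.\tag{7}
$$

Put $u_t=y_t+\sum_{s\ge t}w_s$ and $d_t=G_t^{-1}\{\nabla V(y_t)+\theta_t\}$. Then $u_t-y_t\to0$, and Eq. (5) becomes $u_{t+1}=u_t-p_td_t$.

Fix any $\eta>\limsup\|\theta_t\|$. Since $\nabla V$ is Lipschitz continuous, for all large $t$ we have

$$
\|\nabla V(u_t)-G_td_t\|\le\eta,\qquad Mp_t\le m.\tag{8}
$$

For these $t$, Eqs. (6) and (8) and the inequality $\eta\|d_t\|\le\frac m4\|d_t\|^2+\eta^2/m$ give

$$
V(u_{t+1})-V(u_t)\le-p_t\left(m\|d_t\|^2-\eta\|d_t\|\right)+\frac M2p_t^2\|d_t\|^2
\le-p_t\left(\frac m4\|d_t\|^2-\frac{\eta^2}m\right).
$$

By Eqs. (7) and (8), $mV(u_t)\le M^2\|d_t\|^2+\eta^2$. Eliminating $\|d_t\|^2$, we obtain

$$
V(u_{t+1})-C\eta^2\le(1-\kappa p_t)\{V(u_t)-C\eta^2\},\tag{9}
$$

where $\kappa=m^2/(4M^2)$ and $C=1/m+4M^2/m^3$.

The factors $1-\kappa p_t$ lie in $[0,1]$, and their product tends to $0$ because $\sum p_t=\infty$. Hence $\limsup V(u_t)\le C\eta^2$. By Eq. (7) and $u_t-y_t\to0$,

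$$
\limsup\|y_t-y_*\|^2\le2C\eta^2/m.
$$

So $y_t$ is bounded. If $\theta_t\to0$, then $\eta>0$ is arbitrary, and $y_t\to y_*$. (Q.E.D.)

**Main theorem**

Let (A1)–(A5), (B1) and (C1)–(C8) hold. With probability 1, the procedure (2), (3) satisfies

$$
x_t\to x_*,\qquad J(x_t)\to J_{\min},\qquad H_t\to H_*.
$$

If $H_*>K_{\min}$ or $H_*=K_{\min}$, then also $K_t\to H_*$ with probability 1.

For $n=1$, these two cases exhaust (A5). For $n\ge2$, Reference 4) asserts $K_t\to H_*$ also in the remaining case of (A5), although its proof ends at $H_t\to H_*$. In that case the assertion is false (see the Appendix), so the restriction on $H_*$ and $K_{\min}$ cannot be weakened.

**Proof**

We first separate the noise from the observations:

$$
\frac1{2n}\sum_{i=1}^n\left(z_t^{+i}+z_t^{-i}\right)=f(x_t)+\delta_t+\xi_t,\qquad
\frac{Z_t^+-Z_t^-}{2c_t}=Y_t+\frac{\Psi_t}{c_t}.
$$

Here $\xi_t$ is the average of the $2n$ noise vectors, and $\Psi_t$ has the columns $(\psi_t^{+i}-\psi_t^{-i})/2$. By Eq. (1) and (A3),

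$$
\|\delta_t\|\le h_{\max}c_t,\qquad Y_te^i=\frac12\int_{-1}^1H(x_t+sc_te^i)\,e^i\,ds.\tag{10}
$$

Condition (C8) implies $c_t\to0$. Therefore $\delta_t\to0$, $Y_t$ is bounded, and $Y_t\to H_*$ whenever $x_t\to x_*$.

A series of martingale differences $D_t$ with $\sum\mathrm E\|D_t\|^2<\infty$ converges with probability 1 (Reference 17), Section 12.1, applied to each coordinate). Consider

$$
\sum_t\alpha_tK_t^{-1}\xi_t\qquad\text{and}\qquad\sum_t\frac{a_t}{c_t}\Psi_t.\tag{11}
$$

The matrix $K_t$ depends only on the noise before step $t$. So, by (B1) and Eq. (4), the terms of these series are martingale differences, with second moments $O(\alpha_t^2)$ and $O(a_t^2/c_t^2)$ respectively. By (C1) and (C5), both series converge with probability 1. We fix a sample path on which they do. The constants below may depend on this path.

Now write Eqs. (3) and (2) as

$$
H_{t+1}=H_t-(1-b_t)\{(H_t-H_*)+(H_*-Y_t)\}+\left[(a_t+b_t-1)Y_t+\frac{a_t}{c_t}\Psi_t\right],\tag{12}
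$$

$$
x_{t+1}=x_t-\alpha_tK_t^{-1}\{f(x_t)+\delta_t\}+\left[-\alpha_tK_t^{-1}\xi_t\right].\tag{13}
$$

Both have the form (5), with the square bracket as $w_t$ and with the following data. In Eq. (12), matrices are regarded as vectors in $\mathbb R^{n^2}$.

| | $V(y)$ | $p_t$ | $G_t$ | $\theta_t$ |
|---|---|---|---|---|
| Eq. (12) | $\frac12\lVert y-H_*\rVert^2$ | $1-b_t$ | identity | $H_*-Y_t$ |
| Eq. (13) | $J(y)-J_{\min}$ | $1/t$ | $K_t$ | $\delta_t$ |

In both cases $\sum w_t$ converges, by the choice of the path, (C6) and the boundedness of $Y_t$. The steps $1-b_t$ are nonnegative by (C3), tend to $0$ by (C4), and have infinite sum by (C6) and (C7). We now apply Lemma 1 three times.

1. In Eq. (12), $\theta_t$ is bounded. Hence $H_t$ is bounded, and so is $K_t$.
2. With this bound, Eq. (4) and (A3), the lemma applies to Eq. (13), where $\theta_t\to0$. Hence $x_t\to x_*$ and $J(x_t)\to J_{\min}$.
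3. Consequently $Y_t\to H_*$, that is, $\theta_t\to0$ in Eq. (12). Hence $H_t\to H_*$.

Finally, if $H_*>K_{\min}$, then $H_t>K_{\min}$ and so $K_t=H_t$ for all large $t$. If $H_*=K_{\min}$, then each $K_t$ equals $H_t$ or $H_*$. In either case $K_t\to H_*$. (Q.E.D.)

## 4. Conclusion

The convergence theorem of Maeda and Kawamura, corrected in one boundary case, follows from the convergence of two noise series and the single inequality (9).

The proof also shows that several conditions can be relaxed. It uses neither (C2) nor the Lipschitz continuity of the Hessian. Of (C8) it uses only $c_t\to0$, and of (C1) only $\alpha_t\ge0$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. In particular, the coefficients can be chosen without knowledge of $k_{\max}$. The rate of $x_t$ stated in the appendix of Reference 4) is not part of the main theorem, and is neither used nor reproved here.

## Appendix

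The following example explains the restriction in the last assertion of the main theorem. It plays no part in the proof.

**Lemma 2**

Let $B$ be a symmetric matrix with $B\ge K_{\min}$, for which neither $B>K_{\min}$ nor $B=K_{\min}$ holds; an example is $K_{\min}=I$, $B=\mathrm{diag}(1,2)$. Then there is a problem with $H_*=B$ which satisfies (A1)–(A5), (B1) and (C1)–(C8), and for which $K_t$ does not converge to $H_*$, even in probability.

**Proof**

Take independent standard normal noise vectors and

$$
J(x)=\tfrac12x^TBx,\qquad H_1=B,\qquad\alpha_t=\frac1t,\qquad a_t=1-b_t=\frac1{t+1},\qquad c_t=t^{-1/4}.
$$

All the conditions hold. In (C8) we take $\lambda=1$, $\varepsilon=1/4$ and, for any given $k_{\max}$, a sufficiently small $\gamma$. Here $Y_t=B$, so

$$
H_{t+1}-B=b_t(H_t-B)+\frac{a_t}{c_t}\Psi_t.\tag{A.1}
$$

Thus $H_t-B$ is a linear function of the noise, and its distribution is symmetric about $0$.

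Choose $v\ne0$ with $v^T(B-K_{\min})v=0$. Then $v^T(H_t-K_{\min})v=v^T(H_t-B)v$, which is nonpositive with probability at least $1/2$. By Eq. (3),

$$
\mathrm P(K_t=K_{\min})\ge\tfrac12\qquad\text{for every }t.\tag{A.2}
$$

Since $K_{\min}\ne B$, the lemma follows. (Q.E.D.)

If (A5) is to be kept exactly as printed, it suffices to replace the test $H_t>K_{\min}$ in Eq. (3) by $H_t>K_{\min}/2$. Eq. (4) then holds with $k_{\min}/2$, and (A5) gives $H_*>K_{\min}/2$. For this modified procedure, the proof in Section 3 yields $K_t\to H_*$ with probability 1 in every case of (A5).
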